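# Optimal Dividends of a Compound Poisson Process under a Vasicek Interest Rate: Switching Curve and Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the expected discounted dividends paid until ruin from a compound Poisson surplus. The dividend rate is at most $M$, and discounting uses an independent Vasicek short rate with positive long-run yield. For every claim distribution and every $M$, we prove that there is exactly one optimal strategy, and that the value function is submodular and solves the HJB equation almost everywhere. If $M$ is below the premium rate $c$, it is optimal to pay at rate $M$ when the short rate is at or above a function of the surplus, and to pay nothing otherwise. If the claim distribution is also continuous, the value function is a classical solution and is the only viscosity solution in its growth class. For $M<c$ and exponential claims, a threshold in the surplus is optimal for all Vasicek parameters if and only if $c$ is at least the expected claim amount per unit time.

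**Keywords:** Optimal dividends, Vasicek model, Hamilton–Jacobi–Bellman equation, Submodularity, Switching curve, Comparison principle

## 1 Introduction

The dividend problem goes back to De Finetti [5], and it is well understood when the interest rate is constant. With a bounded dividend rate, a threshold strategy is optimal for a Brownian surplus (Asmussen and Taksar [1]) and for a compound Poisson surplus with exponential claims (Gerber and Shiu [9]). Azcue and Muler [2] treated general claims, for which several bands may be needed.

A random short rate adds a second state variable. Eisenberg [7] gave a viscosity characterization for a Brownian surplus under a Vasicek rate. Tian and Zhang [15] studied the compound Poisson surplus. For exponential claims and a geometric Brownian discount factor, they found an optimal threshold. For the Vasicek model, they proved that the value function is a viscosity solution of the HJB equation [15, Theorem 4.5]. They left open further regularity, the comparison principle and the optimal strategy.

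The closest later results we know concern a Brownian surplus. Bandini, De Angelis, Ferrari and Gozzi [3] found an optimal rate-dependent barrier for unrestricted dividends under a Cox–Ingersoll–Ross rate, with nonnegative discounting. Eisenberg, Kremsner and Steinicke [8] found a curve in the Vasicek rate that separates paying from waiting, but in their model dividends cannot cause ruin.

This paper addresses the three questions left in [15], in the same model. The main observation is that, for every claim distribution, the marginal value of surplus decreases with the short rate. The paying region is therefore a half-line in the rate, whatever its shape in the surplus.

- In Section 3 the claims and $M$ are arbitrary. We obtain a unique optimal strategy, a strong solution of the HJB equation, and a switching curve that determines the optimal rate away from the curve itself (Theorem 3.7).
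- In Section 4 we assume $M<c$. We identify the optimal feedback completely for arbitrary claims (Theorem 4.3). For continuous claim distributions we prove classical regularity and the comparison principle (Theorem 4.4).
- In Section 5, still with $M<c$, we give a sufficient condition for a threshold in the surplus to be optimal. We show that it is sharp for exponential claims (Theorems 5.1 and 5.2).

Several tools are borrowed. The lattice method is due to Topkis [16], and maxima and minima of controlled paths are used in [6]. We also use an envelope argument as in [13], and a two-point maximum principle in the manner of Korevaar [10].

## 2 Problem Formulation

Let $S_t=\sum_{k\le N(t)}Y_k$ be a compound Poisson process with intensity $\lambda>0$ and claim times $T_1<T_2<\cdots$. The claims are positive with distribution function $G$. No moments are required. The short rate satisfies
$$dr_t=a(\hat b-r_t)\,dt+\sigma\,dB_t,\qquad r_0=r,$$
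where $a,\sigma>0$ and $B$ is a Brownian motion independent of $S$. We use the augmented filtration of $(B,S)$. As in [15], we assume throughout that the long-run yield is positive:
$$b:=\hat b-\frac{\sigma^2}{2a^2}>0 .$$

A strategy is a process $L_t=\int_0^tl_s\,ds$ with $l$ predictable and $0\le l\le M$. Equivalently, $L$ is adapted, nondecreasing and $M$-Lipschitz, with $L_0=0$. Given a premium rate $c>0$ and an initial surplus $x\ge0$, put
$$X_t=x+ct-S_t-L_t,\qquad \tau=\inf\{t:X_t<0\}.$$
We call $L$ *admissible* if it is constant after $\tau$ and $X_\tau<0$ on $\{\tau<\infty\}$. The second requirement says that ruin is caused by a claim. It is automatic if $M\le c$. For $M>c$ it does not change the value, since paying at rate $c$ at zero surplus is better than provoking ruin.

The *killed surplus* $\hat X$ equals $X$ before $\tau$ and $-\infty$ from $\tau$ on. Functions are set to zero at $x=-\infty$. With $D_t=\exp(-\int_0^tr_s\,ds)$, the return and the value function are
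$$V^L(r,x)=E\int_0^\infty D_t\,dL_t,\qquad V(r,x)=\sup_{L\text{ admissible}}V^L(r,x).$$

Set $\kappa=\sigma^2/2$ and
$$\mathcal A\phi=\kappa\phi_{rr}+a(\hat b-r)\phi_r-r\phi,\qquad I\phi(r,x)=\int_{(0,x]}\phi(r,x-y)\,dG(y),$$
$$H(p)=cp+M(1-p)^+ .$$
The HJB equation of [15] is
$$\mathcal LV:=(\mathcal A-\lambda)V+\lambda IV+H(V_x)=0. \tag{2.1}$$

Let $k(t)=(1-e^{-at})/a$. Raising $r$ by $h$ adds $he^{-at}$ to $r_t$ and multiplies $D_t$ by $e^{-hk(t)}$. It does not affect admissibility. We also use Vasicek's bond price [17],
$$P(r,t):=ED_t=\exp\Big\{-bt-(r-b)k(t)-\frac{\sigma^2}{4a}k(t)^2\Big\},$$
and write $\bar V(r)=M\int_0^\infty P(r,t)\,dt$. The letter $C$ denotes constants that may change from line to line.

## 3 General Claims and an Arbitrary Dividend Bound

In this section $G$ and $M>0$ are arbitrary.

### 3.1 Properties of the Value Function

**Lemma 3.1.** *The function $V$ is nondecreasing in $x$ and convex in $r$, and*
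$$0<V(r,x)<\bar V(r)\le C(1+e^{-r/a}),\qquad \lim_{x\to\infty}V(r,x)=\bar V(r),\qquad \limsup_{r\to\infty}r\bar V(r)\le M. \tag{3.1}$$
*The derivative $V_r$ is continuous, and $-V/a\le V_r\le0$. On every strip $[-R,R]\times[0,\infty)$, the function $V$ is Lipschitz and $V_r$ is Lipschitz in $r$, uniformly in $x$.*

**Proof.** A strategy admissible for $x$ is admissible for any larger surplus, so $V$ is nondecreasing in $x$. Each $V^L$ is convex in $r$, hence so is $V$. Since $0\le k\le 1/a$,
$$e^{-h/a}V(r,x)\le V(r+h,x)\le V(r,x),\qquad h\ge0. \tag{3.2}$$

Let $\tau^0$ be the ruin time without dividends. Then
$$V\le M\int_0^\infty P(r,t)\,\mathbb P(\tau^0>t)\,dt<\bar V .$$
Paying at rate $M$ for as long as possible shows that $V\to\bar V$ as $x\to\infty$. The formula for $P$ gives the bound on $\bar V$. For $r>b$ and $\eta>0$, splitting the integral at $\eta$ gives
$$\bar V(r)/M\le \frac{e^{a\eta}}{r-b}+\frac1b e^{-(r-b)k(\eta)}.$$
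This proves (3.1).

Now pay nothing on $[0,t]$. If no claim has occurred, round $r_t$ up to a fine grid and continue with a strategy that is nearly optimal at that grid point. By (3.2),
$$V(r,x)\ge e^{-\lambda t}E[D_tV(r_t,x+ct)].$$
Under the measure with density $D_t/P(r,t)$, the variable $r_t$ is normal with mean $r+O(t)$ and variance $s_t^2=\sigma^2(1-e^{-2at})/(2a)$. Let $\xi$ be standard normal. Using (3.2) again, we obtain
$$EV(r+s_t\xi,x+ct)\le e^{Ct}V(r,x),\qquad |r|\le R,\quad t\le1,\quad x\ge0. \tag{3.3}$$

Jensen's inequality gives $V(r,x+ct)\le e^{Ct}V(r,x)$, which is the Lipschitz bound in $x$. Inequality (3.3) also gives $EV(r+s_t\xi,x)-V(r,x)\le Ct$. Integrate this against a nonnegative test function of $r$, divide by $t$, and let $t\to0$. We find $0\le V_{rr}\le C$ in distributions, for each $x$. In particular $V_r$ is a locally uniform limit of difference quotients, so it is continuous. □

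For an admissible $L$, put
$$Z_t=\int_0^tD_s\,dL_s+D_tV(r_t,\hat X_t).$$

**Lemma 3.2.** *We have $EZ_t\le V(r,x)$. If $L$ is optimal, then $Z$ is the right-continuous martingale $E[\int_0^\infty D\,dL\mid\mathcal F_t]$.*

**Proof.** Follow $L$ until $t$. On $\{t<\tau\}$, round $r_t$ up and $X_t$ down to a grid, and continue with a nearly optimal strategy for that grid point. Refining the grid gives $EZ_t\le V(r,x)$, by continuity of $V$ and Fatou's lemma.

Conditionally on $\mathcal F_t$, on $\{t<\tau\}$, the continuation of $L$ is admissible for $(r_t,X_t)$. Hence $E[\int_0^\infty D\,dL\mid\mathcal F_t]\le Z_t$. If $L$ is optimal, the left side has expectation $V(r,x)\ge EZ_t$, so equality holds. □

**Lemma 3.3.** *Let $L^i$ be admissible for $x_i$, $i=1,2$. There are strategies $L^\vee$ and $L^\wedge$, admissible for $x_1\vee x_2$ and $x_1\wedge x_2$, whose killed surpluses are $\hat X^1\vee\hat X^2$ and $\hat X^1\wedge\hat X^2$. They satisfy $L^\vee+L^\wedge=L^1+L^2$.*

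**Proof.** Let $L^\vee$ pay at rate $l^1$ when $\hat X^1\ge\hat X^2$ and at rate $l^2$ otherwise. Put $L^\wedge=L^1+L^2-L^\vee$.

The claims cancel in $X^1-X^2$, so this difference is Lipschitz in time. By the chain rule, the new surpluses equal $X^1\vee X^2$ and $X^1\wedge X^2$ up to and including the first of the two ruin times. At that time the minimum is negative, and $L^\wedge$ pays nothing afterwards. If the other surplus survives, it is the maximum, and $L^\vee$ follows it from then on. □

**Lemma 3.4.** *Each initial state has a unique optimal strategy. Moreover $V$ is submodular: for $x\le x'$, the difference $V(r,x')-V(r,x)$ is nonincreasing in $r$.*

**Proof.** *Existence.* Write $d(L)=V(r,x)-V^L(r,x)\ge0$, and choose $L^n$ with $d(L^n)\le2^{-n}$. Lemma 3.3 gives
$$d(L^\vee)+d(L^\wedge)=d(L^1)+d(L^2).$$
By induction, there is a strategy $L^{n,m}$ with killed surplus $\min_{n\le j\le m}\hat X^j$ and with $d(L^{n,m})\le2^{1-n}$.

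Ruin times are claim times or $\infty$. A monotone sequence of them is therefore eventually constant or tends to infinity. It follows that $L^{n,m}$ converges, as $m\to\infty$, to an admissible $\tilde L^n$ with killed surplus $\inf_{j\ge n}\hat X^j$. These paths increase with $n$, so $\tilde L^n$ converges in turn to a strategy $L^*$.

Let $\tau^\infty$ be the limit of the ruin times of $\tilde L^n$. The strategy $L^*$ keeps the surplus nonnegative before $\tau^\infty$ and pays nothing afterwards, so it is admissible. Both limits are locally uniform in time, and $\int D\,dL\le M\int D\,dt$, which is integrable. Dominated convergence gives $d(L^*)=0$.

*Submodularity.* Let $L$ be optimal at $(r,x)$. The differentiable function $V^L(\cdot,x)$ touches $V(\cdot,x)$ from below at $r$, so their derivatives agree there. By Fubini's theorem and Lemma 3.2,
$$-V_r(r,x)=E\int_0^\infty k(t)D_t\,dL_t=\int_0^\infty e^{-as}E[D_sV(r_s,\hat X_s)]\,ds. \tag{3.4}$$
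Take optimal strategies at $(r,x)$ and $(r,x')$, where $x\le x'$. The strategies $L^\wedge$ and $L^\vee$ have the same total return as this pair, so they are also optimal. Their killed surpluses are ordered. Thus (3.4) gives $-V_r(r,x)\le-V_r(r,x')$, which is submodularity.

*Uniqueness.* Apply this construction to two optimal strategies with $x=x'$. By (3.4) and right-continuity, $V(r_s,\hat X_s^\vee)=V(r_s,\hat X^\wedge_s)$ for all $s$, almost surely. Hence
$$Z^\vee-Z^\wedge=\int_0^\cdot D\,d(L^\vee-L^\wedge)$$
is a continuous martingale of finite variation, and it vanishes. So $L^\vee=L^\wedge$, and the two original strategies coincide. □

### 3.2 Solving the HJB Equation

**Lemma 3.5.** *Equation (2.1) holds almost everywhere.*

**Proof.** Let $(r,x)$ be a Lebesgue point of $V_x$ and $V_{rr}$ with respect to parabolic rectangles, where $x>0$ is not an atom of $G$. Almost every point is of this kind. We first show the expansion of Calderón–Zygmund type [4]
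$$V(r+s,x+y)=V+V_rs+\tfrac12V_{rr}s^2+V_xy+o(s^2+|y|). \tag{3.5}$$

Let $R_\varepsilon(s,y)$ be the remainder at $(\varepsilon s,\varepsilon^2y)$, divided by $\varepsilon^2$. The derivatives $\partial_yR_\varepsilon$ and $\partial_{ss}R_\varepsilon$ are locally bounded, uniformly in $\varepsilon$, and tend to zero in $L^1_{\rm loc}$. Also $|R_\varepsilon(s,0)|\le Cs^2$. The family is therefore locally bounded and, by interpolation, locally equi-Lipschitz. Any limit is independent of $y$, affine in $s$ and $O(s^2)$, so it is zero. This proves (3.5).

Fix an admissible $L$, let $t\to0$, and write $\Delta=r_t-r$. Then
$$ED_t=1-rt+o(t),\qquad E[D_t\Delta]=a(\hat b-r)t+o(t),\qquad E[D_t\Delta^2]=\sigma^2t+o(t).$$
On $\{N(t)=0\}$ we apply (3.5). Its remainder is bounded by $C(\Delta^2+t)e^{|\Delta|/a}$ and contributes $o(t)$. Since $x$ is not an atom, the event $\{N(t)=1\}$ contributes $\lambda tIV(r,x)+o(t)$. Two or more claims contribute $O(t^2)$. Thus
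$$EZ_t-V=t\big[(\mathcal A-\lambda)V+\lambda IV+cV_x\big]+(1-V_x)EL_t+o(t).$$
Use Lemma 3.2 with the rates $0$ and $M$, paid until $T_1\wedge x/(2M)$. This gives $\mathcal LV\le0$. For the optimal strategy the left side is zero and $0\le EL_t\le Mt$, which gives $\mathcal LV\ge0$. □

The next lemma prevents $V_x$ from being constant in $r$. For $r_1<r_2$, set
$$\varphi(r)=\big[((r-r_1)(r_2-r))^+\big]^3,\qquad \mu(x)=-\int\varphi'\,[(\mathcal A-\lambda)V+\lambda IV](r,x)\,dr .$$
By Lemma 3.5, $\mu(x)=\int\varphi'H(V_x)\,dr$ for almost every $x$.

**Lemma 3.6.** *There is $K\ge0$ such that*
$$x\longmapsto\mu(x)+\int(\varphi-K\varphi')(r)\,V(r,x)\,dr$$
*is nonincreasing on $[0,\infty)$.*

**Proof.** Put $\zeta=-V_r$ and $\chi=\kappa\varphi''-a(\hat b-r)\varphi'-(r+\lambda)\varphi$. Near the endpoints of $(r_1,r_2)$, the positive term $\kappa\varphi''$ dominates the others. Hence $\chi+K\varphi\ge0$ for large $K$.

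Integration by parts shows that the function in the statement equals
$$-\int(\chi+K\varphi)\,\zeta\,dr-\lambda\int\varphi\,I\zeta\,dr .$$
By Lemmas 3.1 and 3.4, $\zeta$ is nonnegative and nondecreasing in $x$. The same is then true of $I\zeta$. □

**Theorem 3.7.** *Let $G$ and $M>0$ be arbitrary.*

1. *The value function is submodular, has locally bounded weak derivatives $V_x$ and $V_{rr}$, and solves (2.1) almost everywhere.*
2. *Every initial state has exactly one optimal strategy.*
3. *There are a Borel function $\rho:[0,\infty)\to[-\infty,\infty]$ and a Lebesgue-null Borel set $\mathcal N\subset[0,\infty)$, both independent of the initial state, such that almost surely, for almost every $t<\tau$, the optimal rate satisfies*
$$l_t=\begin{cases}0,& X_t\notin\mathcal N,\ r_t<\rho(X_t),\\ M,& X_t\notin\mathcal N,\ r_t>\rho(X_t),\\ c,& X_t\in\mathcal N.\end{cases}$$

**Proof.** Only part 3 remains. For $r_1<r_2$, let $\Gamma$ be the set of $x$ with $V_x(r_1,x)=V_x(r_2,x)=1$. By submodularity, $V_x(\cdot,x)=1$ on $[r_1,r_2]$ for $x\in\Gamma$. So $\mu=0$ almost everywhere on $\Gamma$. Since $\mu$ has locally bounded variation, also $\mu'=0$ almost everywhere on $\Gamma$. But Lemma 3.6 gives $\mu'\le-\int\varphi<0$ almost everywhere on $\Gamma$. Hence $\Gamma$ is null.

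Choose a null set $\mathcal N\ni0$ outside which $V_x(r,x)$ exists for all rational $r$ and equals $1$ for at most one of them. For $x\notin\mathcal N$, define
$$\rho(x)=\sup\{r\in\mathbb Q:V_x(r,x)>1\},$$
and put $\rho=0$ on $\mathcal N$.

Let $V^\varepsilon(r,x)$ be the average of $V$ over $[r,r+\varepsilon]\times[x,x+\varepsilon]$. This function is of class $C^{2,1}$. Average (2.1) over the same square. The function $H$ is convex, and the average of $IV$ is at least $IV^\varepsilon$. Therefore $\mathcal LV^\varepsilon\le C\varepsilon$ on each strip $|r|\le n$.

Put
$$\theta=n\wedge\inf\{t:|r_t|\ge n\},\qquad \Lambda(p,l)=(M-l)(1-p)^++l(p-1)^+\ge0 .$$
For any admissible $L$, Itô's formula gives
$$E\Big[\int_0^\theta D\,dL+D_\theta V^\varepsilon(r_\theta,\hat X_\theta)\Big]-V^\varepsilon(r,x)=E\int_0^{\theta\wedge\tau}D_t\big[\mathcal LV^\varepsilon-\Lambda(V^\varepsilon_x,l_t)\big](r_t,X_t)\,dt. \tag{3.6}$$
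For the optimal $L$, the left side tends to $EZ_\theta-V(r,x)=0$ as $\varepsilon\to0$. By Fatou's lemma, and since $n$ is arbitrary,
$$\liminf_{\varepsilon\to0}\Lambda(V_x^\varepsilon(r_t,X_t),l_t)=0\quad\text{for almost every }t<\tau .$$

Suppose $X_t\notin\mathcal N$ and $r_t<\rho(X_t)$. Choose a rational $r'>r_t$ with $V_x(r',X_t)>1$. Submodularity gives
$$\liminf_{\varepsilon\to0}V_x^\varepsilon(r_t,X_t)\ge V_x(r',X_t)>1,$$
so $l_t=0$. If instead $r_t>\rho(X_t)$, a rational $r'<r_t$ with $V_x(r',X_t)<1$ gives $l_t=M$ in the same way.

Finally, $X$ is Lipschitz between claims. Its derivative $c-l_t$ therefore vanishes almost everywhere on the preimage of the null set $\mathcal N$. □

## 4 A Dividend Bound below the Premium Rate

From now on $M<c$. Then $H$ is an increasing bijection of $\mathbb R$ with slopes $c-M$ and $c$. Equation (2.1) becomes locally uniformly parabolic, with $-x$ as the time variable.

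### 4.1 Regularity of the Value Function

We use the De Giorgi–Nash estimate [12, Chapter III, Theorem 10.1] in the following form. Let $z$ be a bounded weak solution of
$$z_t=\partial_r(Az_r+F)\quad\text{on }(-2R,2R)\times(0,2],$$
where $A$ is measurable and lies between two positive constants, and $F$ is bounded. Then $z$ is Hölder continuous on $[-R,R]\times[1,2]$. The exponent and the norm depend only on $R$ and on the bounds for $A$, $F$ and $z$.

**Lemma 4.1.** *The derivative $V_{rr}$ is locally Hölder continuous on $\mathbb R\times[0,\infty)$. The right derivative $u=V_x$ exists everywhere, and (2.1) holds at every point.*

*The function $u$ is continuous in $r$, right-continuous in $x$ and lower semicontinuous. It is jointly continuous wherever $x$ is not an atom of $G$. It tends to zero as $x\to\infty$, locally uniformly in $r$.*

**Proof.** Let $f=a(\hat b-r)V_r-(r+\lambda)V+\lambda IV$. By Lemma 3.1, $f$ is locally Lipschitz in $r$, uniformly in $x$. Almost everywhere,
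$$V_x=H^{-1}(-\kappa V_{rr}-f). \tag{4.1}$$
Let $\Delta_h$ be the difference quotient in $r$, and put $z=\Delta_hV_r$. Apply $\Delta_h$ to (4.1), and then differentiate in $r$ in distributions. We obtain
$$-z_x=\partial_r\big(A_h(\kappa z_r+\Delta_hf)\big),\qquad \frac1c\le A_h\le\frac1{c-M},$$
with $A_h$ measurable.

For fixed $h$, the function $z$ is continuous and $z_r$ is locally bounded, so $z$ is a weak solution. On each strip, $z$ and $\Delta_hf$ are bounded uniformly in $h$. The quoted estimate bounds the Hölder norm of $z$ on $[-R,R]\times[x_0,x_0+1]$, uniformly in $h$ and in $x_0\ge0$. Letting $h\to0$ gives the same bound for $V_{rr}$.

Define $u$ everywhere by the right side of (4.1). The function
$$IV(r,x)-V(r,0)G(x)=\int\big[V(r,(x-y)^+)-V(r,0)\big]\,dG(y)$$
is continuous. Hence $H(u)+\lambda V(r,0)G(x)$ is continuous, which gives the stated continuity properties. The identity $V(r,x)=V(r,0)+\int_0^xu(r,y)\,dy$ holds for almost every $r$, and so for all $r$ by continuity. Thus $u$ is the right derivative.

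As $x\to\infty$, both $V$ and $IV$ converge to $\bar V$. By equicontinuity in $r$, these functions and the derivatives $V_r$, $V_{rr}$ converge locally uniformly. So $u$ does too. Its limit is zero because $V(r,\cdot)$ is bounded. □

**Lemma 4.2.** *For every $x\ge0$, the function $u(\cdot,x)$ is positive and strictly decreasing, and it tends to $\infty$ as $r\to-\infty$. Moreover $u\le C(1+e^{-r/a})$, and $u(r,x)<1$ for all $x$ once $r$ is large enough.*

**Proof.** By submodularity, $u$ and $H(u)-(c-M)u$ are nonincreasing in $r$. For every $x$ we therefore have
$$\mu(x)=\int\varphi'H(u)\,dr\ge(c-M)\int\varphi'u\,dr\ge0 .$$
Lemma 3.6 now gives, for $y>x$,
$$0\le\mu(y)\le\mu(x)+\frac K{c-M}\int_x^y\mu(s)\,ds-\int\varphi(r)[V(r,y)-V(r,x)]\,dr .$$
Suppose $u(\cdot,x)$ is constant on $(r_1,r_2)$. Then $\mu(x)=0$, and Gronwall's lemma gives $\mu=0$ on $[x,\infty)$. The last integral must then vanish for all $y>x$, which contradicts (3.1). So $u(\cdot,x)$ is strictly decreasing. Being nonnegative, it is positive.

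In (2.1), use $V_{rr}\ge0$, $IV\ge0$ and $-V/a\le V_r\le0$. This gives
$$cu\le H(u)\le(\lambda+\max(r,\hat b))\,V. \tag{4.2}$$
Together with (3.1), we get the growth bound and
$$\limsup_{r\to\infty}\ \sup_xH(u(r,x))\le M<c=H(1).$$

Finally, let $r\le0$, and let $L$ be optimal at $(r,x)$. Apply Lemma 3.2 to $L$ from both $x$ and $x+h$, and subtract. After division by $h$, Fatou's lemma gives
$$u(r,x)\ge E[D_1u(r_1,X_1);\,T_1>1].$$
Let $r^0$ and $D^0$ be the rate and the discount factor started from $r=0$. Then $r_1\le r_1^0$ and $D_1=e^{|r|k(1)}D_1^0$. On $\{T_1>1\}$ we have $X_1\in[x,x+c]$. Hence
$$u(r,x)\ge e^{|r|k(1)-\lambda}\,E[D_1^0;\,r_1^0\le0]\ \min_{x\le y\le x+c}u(0,y).$$
The minimum is positive by lower semicontinuity, so $u(r,x)\to\infty$ as $r\to-\infty$. □

### 4.2 The Optimal Strategy and the Comparison Principle

We need one consequence of Krylov's estimate [11, Chapter 2, §§2–3]. Let $\xi$ be a real Itô process with bounded drift whose diffusion coefficient lies between two positive constants. Then $(s,\xi_s)$ almost surely spends zero time in any given Lebesgue-null Borel subset of $\mathbb R^2$.

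**Theorem 4.3.** *Let $M<c$, and let $G$ be arbitrary. For every $x\ge0$ there is a unique real number $\rho(x)$ with $V_x(\rho(x),x)=1$, where $V_x$ is the right derivative. The function $\rho$ is bounded above and right-continuous. It is continuous away from the atoms of $G$, and it tends to $-\infty$ as $x\to\infty$.*

*For every initial state, the equation*
$$X_t=x+ct-S_t-M\int_0^t\mathbf 1_{\{r_s\ge\rho(X_s)\}}\,ds,\qquad t\le\tau, \tag{4.3}$$
*has exactly one adapted solution. The unique optimal strategy is*
$$l_t=M\mathbf 1_{\{r_t\ge\rho(X_t)\}},\qquad t<\tau .$$

**Proof.** The assertions about $\rho$ follow from Lemmas 4.1 and 4.2. In particular, $u>1$ for $r<\rho(x)$ and $u<1$ for $r>\rho(x)$.

In (3.6) we now have $V_x^\varepsilon\to u$ and $\mathcal LV^\varepsilon\to0$, pointwise and boundedly. Moreover,
$$E[D_\theta V(r_\theta,\hat X_\theta)]\le E[D_\theta\bar V(r_\theta)]=M\,E\int_\theta^\infty D_t\,dt\longrightarrow0\qquad(n\to\infty).$$
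Thus every admissible $L$ satisfies
$$V(r,x)-V^L(r,x)=E\int_0^\tau D_t\,\Lambda(u(r_t,X_t),l_t)\,dt. \tag{4.4}$$
Any adapted solution of (4.3) makes the integrand vanish, so it is optimal. By Lemma 3.4 there is at most one.

Conversely, by (4.4), the optimal strategy pays $0$ below the curve and $M$ above it. It remains to show that it spends no time on the curve.

Put $T_0=0$, condition on $\mathcal F_{T_j}$, and introduce the clock
$$s=c(t-T_j)-(L_t-L_{T_j}).$$
Its speed lies in $[c-M,c]$. In this clock the short rate is an Itô process with locally bounded drift and with squared diffusion coefficient in $[\sigma^2/c,\sigma^2/(c-M)]$. Until $T_{j+1}$, the surplus equals $X_{T_j}+s$. The graph of $s\mapsto\rho(X_{T_j}+s)$ is null, so Krylov's estimate applies after localization. The optimal surplus therefore solves (4.3). □

We turn to uniqueness for the HJB equation. A continuous function $v$ on $\mathbb R\times[0,\infty)$ is a *viscosity subsolution* if
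$$(\mathcal A-\lambda)\phi+\lambda Iv+H(\phi_x)\ge0$$
at every point with $x>0$ where a $C^{2,1}$ function $\phi$ touches $v$ locally from above. Supersolutions are defined symmetrically.

The definition in [15] uses global test functions and has $I\phi$ in place of $Iv$. The two forms are equivalent, as one sees by approximating $v$ by test functions that agree with $\phi$ near the contact point; compare [14].

Let
$$\psi(r)=K_0e^{-r/a}+e^{-2r/a}+e^{r/a}.$$
We have $\mathcal Ae^{-r/a}=-be^{-r/a}$. The operator $\mathcal A+b/2$ maps the other two terms to $(C_1+r)e^{-2r/a}$ and $(C_2-2r)e^{r/a}$, for some constants $C_1,C_2$. Both are bounded above by a multiple of $e^{-r/a}$. Hence, for large $K_0$,
$$\mathcal A\psi\le-\tfrac b2\psi,\qquad \frac{1+e^{-r/a}}{\psi(r)}\to0\quad\text{as }|r|\to\infty. \tag{4.5}$$

**Theorem 4.4.** *Let $M<c$, and let $G$ be continuous. Then $V\in C^{2,1}(\mathbb R\times[0,\infty))$, and $V$ solves (2.1) classically.*

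*If $\underline v$ is a viscosity subsolution and $\bar v$ is a viscosity supersolution, both bounded in absolute value by $C(1+e^{-r/a})$, then*
$$\underline v\le V\le\bar v .$$
*In particular, $V$ is the only viscosity solution with this growth. No boundary condition at $x=0$ is needed.*

**Proof.** The first statement is contained in Lemma 4.1. Put $\Psi(r,x)=\psi(r)e^{bx/(4c)}$. Since $I\Psi\le\Psi$ and $H$ is $c$-Lipschitz, (4.5) gives
$$\mathcal L[V+m\Psi]<0<\mathcal L[V-m\Psi]\qquad\text{for all }m>0. \tag{4.6}$$

Suppose $m=\sup(\underline v-V)/\Psi>0$. The ratio vanishes at infinity, so the supremum is attained at some $(r_0,x_0)$, possibly with $x_0=0$. Put $\phi=V+m\Psi\ge\underline v$, and maximize
$$\underline v-\phi-(r-r_0)^4-(x-x_0)^2-\varepsilon/x$$
over $r\in\mathbb R$ and $x>0$. The maximizers converge to $(r_0,x_0)$ as $\varepsilon\to0$.

Write the subsolution inequality at these points. The term $\varepsilon/x$ has negative derivative and $H$ is increasing, so this derivative can be dropped. The function $I\underline v$ is continuous and is at most $I\phi$. In the limit we get $\mathcal L\phi(r_0,x_0)\ge0$, contrary to (4.6).

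For $\bar v$, use $V-m\Psi$ and reverse the signs of the penalties. □

## 5 Threshold Strategies in the Surplus

We keep the assumption $M<c$. We say that *a threshold strategy is optimal* if there is a function $x^*:\mathbb R\to[0,\infty]$ such that, from every initial state, the optimal rate is $M\mathbf 1_{\{X_t\ge x^*(r_t)\}}$ for almost every $t<\tau$.

**Theorem 5.1.** *Let $M<c$. Suppose that $G$ has a continuous density $g$ on $[0,\infty)$ and that, for some $\beta>0$,*
$$y\mapsto e^{\beta y}g(y)\ \text{is nonincreasing},\qquad c\beta^2\ge\lambda g(0). \tag{5.1}$$
*Then $V$ is concave in $x$, and a threshold strategy is optimal. The threshold is finite and vanishes for $r\ge\rho(0)$. It is strictly decreasing for $r\le\rho(0)$, and it tends to $\infty$ as $r\to-\infty$.*

**Proof.** By (5.1), the function $q=g-\beta(1-G)$ is nonincreasing. Extend $u$ by setting $u(r,x)=\beta V(r,0)$ for $x<0$. For $x\ge0$, put
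$$F(r,x):=\lambda\,\partial_x(IV-V)=\lambda\big[Eu(r,x-Y_1)-u(r,x)+V(r,0)q(x)\big].$$
We represent the negative half-line by the single point $-1$, and set
$$F(r,-1)=\beta\big[H(u(r,0))-\lambda V(r,0)\big].$$

For $x\ge0$, let $u^h$ and $F^h$ be the averages of $u$ and $F$ over $[x,x+h]$. At $x=-1$, let them equal $u$ and $F$. The function $u^h$ is of class $C^{2,1}$, and (2.1) gives
$$\mathcal Au^h+F^h=\begin{cases}-\dfrac{H(u(r,x+h))-H(u(r,x))}{h},&x\ge0,\\[2mm] 0,&x=-1.\end{cases} \tag{5.2}$$
For $x\ge0$, the right side has the sign of $-u^h_x$.

Suppose that
$$m=\sup\Big\{\frac{u(r,y)-u(r,x)}{\psi(r)}:\ r\in\mathbb R,\ \ x\le y\ \text{ in }\{-1\}\cup[0,\infty)\Big\}>0 .$$
Let $m_h$ be the same supremum for $u^h$. By Lemmas 4.1 and 4.2 and by (4.5), for small $h$ it is attained at a point $(r_h,x_h,y_h)$ in a fixed compact set, with $x_h<y_h$. Along a subsequence, $m_h\to m$ and these points converge to a maximizer $(r,x,y)$ for $u$.

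Increasing $y_h$ shows that $u_x^h(r_h,y_h)\le0$. If $x_h\ge0$, increasing $x_h$ shows that $u_x^h(r_h,x_h)\ge0$. By (5.2) and maximality in $r$,
$$F^h(r_h,x_h)-F^h(r_h,y_h)\le\mathcal A\big[u^h(\cdot,y_h)-u^h(\cdot,x_h)\big](r_h)\le-\tfrac b2m_h\psi(r_h).$$
In the limit,
$$F(r,y)>F(r,x). \tag{5.3}$$

Suppose first that $x\ge0$. Then
$$u(r,y-Y_1)-u(r,x-Y_1)\le m\psi(r)=u(r,y)-u(r,x),$$
and $q(y)\le q(x)$. These inequalities contradict (5.3).

Suppose next that $x=-1$. Varying $y$ shows that $u(r,y)=\max u(r,\cdot)$, so
$$F(r,y)\le\lambda V(r,0)(g(0)-\beta).$$
Comparison with the pair $(0,y)$ shows that $u(r,0)\ge\beta V(r,0)$. Since $H(p)\ge cp$, we get
$$F(r,-1)\ge\beta(c\beta-\lambda)V(r,0).$$
Therefore $F(r,y)-F(r,-1)\le(\lambda g(0)-c\beta^2)V(r,0)\le0$, again contradicting (5.3).

Thus $u$ is nonincreasing in $x$, and so is the continuous function $\rho$. Put
$$x^*(r)=\min\{x\ge0:\rho(x)\le r\}.$$
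Then $r\ge\rho(x)$ if and only if $x\ge x^*(r)$, and $\rho(x^*(r))=r$ for $r\le\rho(0)$. All assertions now follow from Theorem 4.3. □

For a finite mixture of exponential distributions with weights $p_i$ and rates $\beta_i$, condition (5.1) holds when $c\min_i\beta_i^2\ge\lambda\sum_ip_i\beta_i$. For a single exponential distribution the condition is sharp.

**Theorem 5.2.** *Let $M<c$ and $G(y)=1-e^{-\beta y}$. A threshold strategy is optimal for every choice of $(a,\hat b,\sigma)$ with $b>0$ if and only if $c\beta\ge\lambda$.*

**Proof.** Sufficiency is Theorem 5.1. For necessity, suppose that $\nu:=\lambda/\beta-c>0$.

Fix any parameters with $b>0$, and consider the slowed model with parameters $(\varepsilon a,\varepsilon\hat b,\varepsilon^{3/2}\sigma)$. Its long-run yield is $\varepsilon b>0$. Started from $\varepsilon r$, its discount factor has the law of $(D_{\varepsilon t})_{t\ge0}$. Let $W$ be its value function. Choose $r<0$ so that
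$$M\int_0^{1/(M+\nu)}P(r,s)\,ds>1 .$$

Starting from surplus $1/\varepsilon$, pay at rate $M$ until ruin. By the law of large numbers, $\varepsilon\tau\to1/(M+\nu)$ as $\varepsilon\to0$. Independence and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\varepsilon W(\varepsilon r,1/\varepsilon)>1. \tag{5.4}$$

Now start from zero surplus, with any admissible strategy. We have $\tau\le\tau^0$, and $E\tau^0<\infty$ because the drift $-\nu$ is negative. By lack of memory, the deficit at ruin has mean $1/\beta$. Wald's identity gives $EL_\tau+\nu E\tau=1/\beta$. Since $EL_\tau\le ME\tau$, it follows that
$$EL_\tau\le v_0:=\frac M{\beta(M+\nu)} .$$
The function $s\mapsto E|D_s-1|$ is bounded and tends to zero as $s\to0$. Therefore
$$W(\varepsilon r,0)\le v_0+M\int_0^\infty E|D_{\varepsilon t}-1|\,\mathbb P(\tau^0>t)\,dt=v_0+o(1). \tag{5.5}$$

Because $M<c$, we have $\lambda v_0=M(c+\nu)/(M+\nu)<c$. For small $\varepsilon$, inequalities (4.2) and (5.5) give $W_x(\varepsilon r,0)<1$. On the other hand, (5.4) and (5.5) give $W_x(\varepsilon r,x_1)>1$ for some $x_1>0$. The switching curve of the slowed model thus satisfies
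$$\rho(0)<\varepsilon r<\rho(x_1).$$

Run the optimal strategies from $(\varepsilon r,0)$ and $(\varepsilon r,x_1)$ with the same noise. On an initial interval of positive length, the smaller surplus pays at rate $M$ while the larger one pays nothing. No threshold strategy behaves in this way. □

## 6 Concluding Remarks

For every claim distribution and every dividend bound, the viscosity solution of [15] is a strong solution, and the control problem has a unique optimizer. When $M<c$, one curve in the short rate describes this optimizer completely. If $G$ is also continuous, the HJB equation determines the value function within its growth class, and hence determines the curve.

For exponential claims and $M<c$, a threshold in the surplus is optimal under geometric Brownian discounting without any condition on the safety loading [15, Theorem 3.1]. Theorem 5.2 shows that this does not carry over to Vasicek rates. With a negative loading and a negative current rate, a company close to ruin may pay while a richer one waits.

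Two questions remain open. For $M\ge c$, Theorem 3.7 does not identify the optimal rate on the curve itself, and we have not proved continuity of $V_x$ or a comparison principle. For claims that are not exponential, we have shown only that (5.1) is sufficient for a threshold in the surplus.
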